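\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\introparagraph}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\Kn}{\mathrm{Kn}}
\newcommand{\Ll}{L_{\mathtt{lower}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{One-Round Joins under Skew:\\ Tight Bounds from $\tilde O(p)$ Approximate Frequencies}
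\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the evaluation of a fixed full conjunctive query without self-joins on $p$ servers, in one round of communication, over skewed data. Beame, Koutris and Suciu defined a bound $\Ll$ on the load in terms of fractional edge packings of residual queries, and stated that it can be attained up to a polylogarithmic factor. We show that their algorithm can miss this bound by a power of $p$; their later work claims a match only for stars and the triangle. We give a randomized algorithm that, for every such query, has load $O(\Ll+\theta\log^r p)$ tuples with high probability. Here $r$ is the largest arity, and the servers know only the frequencies that exceed $\theta$. In particular, $O(p\log^r p)$ frequencies suffice for load $O(\Ll)$ on large inputs, with no logarithmic factor. This is optimal up to a constant factor, in bits, among randomized algorithms that never report a false answer, provided that the frequencies are known only approximately and the domain is polynomially larger than the relations. The algorithm selects its residual queries by solving a set cover problem, which we analyze using entropy and a fixed point argument on polymatroids.
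\end{abstract}

\section{Introduction}
\label{sec:intro}

The cost of a join on a large cluster is governed by the \emph{load}, the largest amount of data that a single server receives. If no value is too frequent, the best one-round method is the \textsc{HyperCube} (HC) algorithm~\cite{AU10,BKS13}, which arranges the $p$ servers in a grid and hashes each variable along its own dimension. Frequent values, or \emph{heavy hitters}, overload parts of the grid. The usual remedy is to collect them in advance and to give them grids of their own, on which one evaluates the \emph{residual queries} obtained by fixing some variables to heavy values~\cite{BKS14,ASUV15}. The difficulty is to decide which residual queries to run.

Beame, Koutris and Suciu~\cite{BKS14} proposed a formula $\Ll$ for the optimal one-round load when the heavy hitters are known. Their main theorem on skew (Theorem~1.2 of the January 2014 arXiv version, to which we refer throughout) states that $\Ll$ is a lower bound, and that load $\Ll\log^{O(1)}p$ can be achieved. Their algorithm, later called BinHC, groups the heavy hitters into bins of similar frequency. The last step of its analysis, however, compares a maximum over all packings of a residual query with a maximum over only the \emph{saturating} packings. The long version~\cite{BKS16} claims matching bounds only for star queries and the triangle, and~\cite{KBS16} notes that the two bounds need not coincide. Hu and Yi~\cite{HY19} quote the general claim, and use several rounds to remove the polylogarithmic factor for r-hierarchical queries. Another line of work studies the worst case over all databases of a given size, in one round~\cite{KBS16} or in several (see~\cite{FFK26} and its references). Those bounds do not adapt to the statistics. To our knowledge, no algorithm has been proved to match $\Ll$ for all queries, even up to a polylogarithmic factor.

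\introparagraph{Our Contribution}
We show that $\Ll$ can be attained for every full conjunctive query without self-joins, and that on large inputs the loss is only a \emph{constant} factor once $p\log^{O(1)}p$ frequencies are known. This needs a new algorithm: we give a query on which BinHC exceeds $\Ll$ by a factor $\Omega(p^{1/12})$. We also prove the lower bound $\Omega(\Ll)$ on a class of databases to which our upper bound applies, namely those whose frequencies are close to the given ones.

\introparagraph{Overview of the results}
Consider first the join $S_1(x,z),S_2(y,z)$, and let $m_j(h)$ be the frequency of $z=h$ in $S_j$. Each value $h$ gives rise to a cartesian product, and these products force a load of order $(\sum_h m_1(h)m_2(h)/p)^{1/2}$. The formula of~\cite{BKS14} extends this to a query $q$ with atoms $S_1,\dots,S_\ell$. Let $X$ be a set of variables and let $\bu\in[0,1]^\ell$ be a weighting of the atoms, with sum $|\bu|$. Call $(X,\bu)$ \emph{admissible} if the atoms containing a variable have total weight at least $1$ when the variable is in $X$, and at most $1$ when it is not. In other words, $\bu$ is a fractional edge packing of the residual query that saturates $X$. For a database $I$ over the domain $[n]$, let $m_j(\bh)$ be the number of tuples of $S_j$ that agree with the partial assignment $\bh$. With the convention $0^0=1$, define\footnote{In~\cite{BKS14} an atom with all its variables in $X$ may have weight above $1$. Its frequencies are $0$ or $1$, so this does not affect any value of $\Ll$ above $1$. In~\cite{HY19} the formula is stated with $0^0=0$, for algorithms that know all frequencies, including which ones are zero.}
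\begin{equation}
\label{eq:Ll}
\Ll=\Ll(I,p)=\max_{(X,\bu)\text{ admissible},\ \bu\neq0}\
\Big(\frac1p\sum_{\bh\in[n]^X}\prod_{j=1}^\ell m_j(\bh)^{u_j}\Big)^{1/|\bu|}.
\end{equation}
We measure $\Ll$ in tuples; a tuple takes $\Theta(\log n)$ bits. If $m$ is the size of the largest relation, then $\Ll\ge m/p$.

The \emph{$\theta$-statistics} of $I$ list, for each $S_j$, the assignments $\bg$ to subsets of its variables that have $m_j(\bg)>\theta$, together with these frequencies. The list has $O(m/\theta)$ entries. A database with frequencies $m'_j$ \emph{conforms} to the statistics if $m'_j(\bg)\le2\max(m_j(\bg),\theta)$ for all $j$ and $\bg$. In particular $I$ conforms, as does every database with the same $\theta$-statistics. Our main result is the following.

\begin{theorem}
\label{th:upper}
Fix a full conjunctive query $q$ without self-joins, with largest arity $r$. There is a randomized one-round algorithm that is given the $\theta$-statistics of any database $I$, for any $\theta\ge1$, and computes $q$ on every conforming database. Its output is always correct, and with high probability its load is
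\[
O\big(\Ll(I,p)+\theta\log^r p\big)\quad\text{tuples.}
\]
\end{theorem}

The statistics of~\cite{BKS14} contain the $(m/p)$-statistics. With these the load is $O(\Ll+(m/p)\log^rp)$, so the logarithms multiply only the trivial term $m/p$. With $\theta=m/(p\log^rp)\ge1$ they disappear.

For the converse, recall that~\cite{BKS14} proves each term of~\eqref{eq:Ll} separately, for deterministic algorithms that know the frequencies of the one set $X$. If all heavy hitters are known \emph{exactly}, the maximum of these terms is not a lower bound. For example, in the triangle query $S_1(x,y),S_2(y,z),S_3(z,x)$, let all tuples of $S_1$ have $x=1$ and all tuples of $S_3$ have $x=2$. Exact statistics show that there are no answers, yet $\Ll\ge m/p^{2/3}$ if each relation has $m$ tuples. We show that any constant relative error restores the bound. Let $\mN_\eps(I)$ be the class of databases over $[n]$ whose frequencies satisfy
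\begin{equation}
\label{eq:nbhd}
m_j(\bg)\ \le\ m'_j(\bg)\ \le\ (1+\eps)\,m_j(\bg)+1\qquad\text{for all $j$ and $\bg$.}
\end{equation}

\begin{theorem}
\label{th:lower}
Fix $q$ as above and $0<\delta<1$. Let $0<\eps\le1/2$, and suppose that $m\le n^\delta$ and that $\eps\Ll(I,p)$ exceeds a sufficiently large constant. Consider a randomized one-round algorithm that never reports a false answer on $\mN_\eps(I)$. If on every database in $\mN_\eps(I)$, with probability at least $1/2$, it reports all answers with load at most $B$ bits, then $B=\Omega(\eps\,\Ll(I,p)\log n)$.
\end{theorem}

The algorithm in Theorem~\ref{th:lower} may depend on all of $I$, and its messages are arbitrary. If $\theta\ge2$, every database in $\mN_\eps(I)$ conforms to the $\theta$-statistics of $I$. The two theorems therefore match.

\begin{corollary}
\label{cor:tight}
Suppose that $m\le n^\delta$, that $\Ll$ exceeds a sufficiently large constant, and that $2\le\theta\le\Ll/\log^rp$. Among algorithms that never report a false answer and succeed with probability at least $1/2$, the optimal one-round load on the databases that conform to the $\theta$-statistics of $I$ is $\Theta(\Ll\log n)$ bits.
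\end{corollary}

Some gap between $\theta$ and $\Ll$ is necessary for algorithms that route each tuple on its own, as HC, BinHC and ours do. At $\theta=m/p$ they can be forced to lose a factor $\Omega(\sqrt{\log p/\log\log p})$, already for the join of two relations (Proposition~\ref{prop:threshold}).

Our algorithm keeps two ingredients of BinHC: the linear program for the shares of a residual query, and the notion of a value that is overweight for these shares. It uses no bins. Each partial assignment has a cost, the size of its grid, and it serves certain potential answers. We must serve all potential answers at total cost $O(p)$. A potential answer has only a constant number of restrictions, so this set cover problem has a constant integrality gap. It is then enough to serve \emph{half} of any given distribution on potential answers. For a typical sample, the logarithms of the inverse marginal probabilities are within an additive constant of a polymatroid. Brouwer's theorem, applied to this polymatroid, produces both an assignment that serves the sample and a saturating packing that pays for it. The two may belong to different sets of variables. Finally, we avoid the logarithmic loss of hashing by predicting from the statistics which cells of a grid will be overloaded, and subdividing them.

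Section~\ref{sec:prelim} fixes the model and the notation. Section~\ref{sec:cover} shows how to choose the residual queries, and Section~\ref{sec:algo} completes the algorithm. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:concl} lists open questions. Two probabilistic arguments appear in the appendix.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Massively Parallel Communication}

We use the one-round MPC model of~\cite{BKS13,BKS14}. There are $p\ge2$ servers with unlimited computational power. They exchange messages once, and then each reports some answers. The load is the maximum amount of data received by a server. Logarithms are in base $2$.

\introparagraph{Randomization}
All parties share a random string that is independent of the input. ``With high probability'' means with probability at least $1-p^{-a}$, for any constant $a$ fixed in advance. Hidden constants depend only on $q$, $a$ and $\delta$.

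\introparagraph{Input Servers}
Our algorithm is \emph{tuple-wise}: it sends each tuple, whole, to a set of servers determined by that tuple, the statistics and the random string, and a server reports the answers whose tuples it has all received. The initial placement of the data is therefore irrelevant. Theorem~\ref{th:lower} is proved in the stronger model of~\cite{BKS14}, in which each relation is held by a separate \emph{input server} that sends an arbitrary string to each of the $p$ servers.

\subsection{Conjunctive Queries}

The query is $q(x_1,\dots,x_k)=S_1(\bar x_1),\dots,S_\ell(\bar x_\ell)$, where the relation names are distinct and the head lists exactly the variables of the body. We identify the variables with $V=[k]$, and write $V_j\ne\emptyset$ for the set of variables of $S_j$, so that $S_j\subseteq[n]^{V_j}$. Let $r=\max_j|V_j|$ and $m=\max_j|S_j|$.

An \emph{assignment on} $X\subseteq V$ is an element $\bh$ of $[n]^X$. Its restriction to $X\cap Y$ is $\bh_Y$, and $\bh\bg$ is the union of two assignments on disjoint sets. The frequency $m_j(\bh)$ counts the tuples of $S_j$ that extend $\bh_{V_j}$. For a vector $e$ indexed by variables we write $e(Y)=\sum_{i\in Y}e_i$, and for a vector $s$ of shares we write $s[Y]=\prod_{i\in Y}s_i$.

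\introparagraph{Admissible Pairs}
Let $\lambda_i(\bu)=\sum_{j:\,i\in V_j}u_j$. Then $(X,\bu)$ is admissible if $\bu\in[0,1]^\ell$, $\lambda_i(\bu)\ge1$ for $i\in X$, and $\lambda_i(\bu)\le1$ for $i\notin X$. For fixed $X$ these vectors form a polytope $Q_X$. If $0<|\bu|<1$ then $X=\emptyset$, and the term in~\eqref{eq:Ll} is at most $m/p$, a value that is attained by a unit vector. So the maximum may be restricted to $|\bu|\ge1$, where it is attained by upper semicontinuity.

\subsection{Friedgut's Inequality}

Let $Y\subseteq V$, let $D$ be a finite nonempty set, and let $f_j:D^{V_j\cap Y}\to\R_{\ge0}$ for $j\in[\ell]$. Friedgut's inequality~\cite{F04} states that, if $\bu\ge0$ and $\lambda_i(\bu)\ge1$ for all $i\in Y$, then
\begin{equation}
\label{eq:friedgut}
\sum_{\bh\in D^Y}\prod_jf_j(\bh_{V_j})^{u_j}\le\prod_j\Big(\sum_{\bg}f_j(\bg)\Big)^{u_j}.
\end{equation}
For example, it gives $\Ll\le m$. Its counterpart for packings is due to Finner~\cite{F92}: if $\bu\ge0$, $\lambda_i(\bu)\le1$ for all $i\in Y$, and $\bh$ is uniform in $D^Y$, then
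\begin{equation}
\label{eq:finner}
\E\Big[\prod_jf_j(\bh_{V_j})^{u_j}\Big]\le\prod_j\E\big[f_j(\bh_{V_j})\big]^{u_j}.
\end{equation}

\section{Choosing the Residual Queries}
\label{sec:cover}

Throughout this section we fix a database $I$ and a target load $L\ge1$.

\subsection{The Number of Servers}

Formula~\eqref{eq:Ll} involves all frequencies, while the algorithm knows only the large ones. We first show that the small ones do not matter. Define
\[
w_j(\bh)=\begin{cases}m_j(\bh)/L&\text{if }m_j(\bh)>L,\\0&\text{otherwise,}\end{cases}
\qquad\qquad
P(L)=\max_{(X,\bu)\text{ admissible}}\ \sum_{\bh\in[n]^X}\prod_jw_j(\bh)^{u_j}.
\]
Here $\bu=0$ is allowed, so $P(L)\ge1$. One should think of $P(L)$ as the number of servers needed for load $L$. We use three facts.
\begin{itemize}
\item[(W1)] $w_j(\bh)$ is either $0$ or greater than $1$. It is $0$ if $\bh$ assigns all of $V_j$.
\item[(W2)] If $U\subseteq U'\subseteq V_j$ and $\bg$ is an assignment on $U$, then the sum of $w_j(\bg')$ over the extensions $\bg'$ of $\bg$ to $U'$ is at most $w_j(\bg)$.
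\item[(W3)] The function $\bu\mapsto\prod_jw_j(\bh)^{u_j}$ is convex on $\R^\ell_{\ge0}$. Indeed, it is the exponential of a linear function on one face of the orthant, and zero elsewhere.
\end{itemize}
By (W3), only the vertices of the polytopes $Q_X$ matter in the definition of $P(L)$.

\begin{lemma}
\label{lem:equiv}
Let $C_0=(\ell+1)^{k+\ell}$. If $L\ge\Ll$ then $P(L)\le p$. If $L\le\Ll$ then $P(L)\ge p\Ll/(C_0L)$.
\end{lemma}

\begin{proof}
For admissible $(X,\bu)$ let $F(X,\bu)=\sum_{\bh\in[n]^X}\prod_j(m_j(\bh)/L)^{u_j}$. If $L\ge\Ll$, then all these sums are at most $p$, and so is $P(L)$. If $L\le\Ll$, a maximizer of~\eqref{eq:Ll} with $|\bu|\ge1$ has $F(X,\bu)\ge p\Ll/L$. It remains to show that
\[
F(X,\bu)\le(\ell+1)^{|X|+|J|}P(L),\qquad\text{where }J=\{j:u_j>0\}.
\]
We use induction on $|X|+|J|$. The terms of $F(X,\bu)$ in which $m_j(\bh)>L$ for all $j\in J$ add up to at most $P(L)$. This settles the case $J=\emptyset$.

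Now fix $j\in J$, and obtain $\bu'$ by lowering $u_j$ as far as admissibility permits. The terms with $m_j(\bh)\le L$ do not decrease, so they add up to at most $F(X,\bu')$. If $u'_j=0$, the induction hypothesis applies to $(X,\bu')$. Otherwise $\lambda_i(\bu')=1$ for some $i\in X$. Then $(X\setminus\{i\},\bu')$ is admissible, and H\"older's inequality for the sum over the values of $x_i$ gives $F(X,\bu')\le F(X\setminus\{i\},\bu')$. In both cases $F(X,\bu')\le(\ell+1)^{|X|+|J|-1}P(L)$. Adding the at most $\ell+1$ contributions completes the induction.
\end{proof}

\subsection{An Example}

BinHC starts with the whole query, and creates a residual query whenever a value is too frequent for the shares of a query that it has already created. The following example shows that this can create too many. Let
\[
q=\bigwedge_{i=1}^3R_i(x,z_i),\,T_i(y,z_i).
\]
Let $p$ be a large power of $2^{12}$, and let every relation have $m$ tuples, where $m$ is a multiple of $p$. The variable $x$ takes the same $p^{1/4}$ values in each $R_i$, equally often. The variable $y$ takes a single value. Each value of $z_i$ occurs once in $R_i$ and once in $T_i$.

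We claim that $\Ll=\Theta(m/p^{1/3})$. The set $X=\{y\}$ with weight $1$ on each $T_i$ gives $\Ll\ge m/p^{1/3}$. Conversely, let $L=m/p^{1/3}$. A pair $(X,\bu)$ with some $z_i\in X$ contributes zero to $P(L)$. Every other admissible pair has $|\bu|\le3$, and contributes at most $(m/L)^3=p$ by~\eqref{eq:friedgut}. Lemma~\ref{lem:equiv} now gives the claim.

BinHC first assigns the shares $p^{1/2}$ to $x$ and to $y$, for which all values of $x$ are overweight. It gives each of these values $p^{3/4}$ servers. The optimal shares of the resulting residual query are $p^{1/4}$ for $y$ and $p^{1/6}$ for each $z_i$, so the value of $y$ is overweight there. BinHC therefore runs a residual query for each of the $p^{1/4}$ pairs of values of $(x,y)$, on $p^{3/4}$ servers each. These queries contain all of $T_1,T_2,T_3$, and give the share $p^{1/4}$ to each $z_i$. The load is $\Omega(m/p^{1/4})=\Omega(p^{1/12}\Ll)$. The right choice was to run only the residual query that fixes $y$.

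\subsection{The Covering Theorem}

For every assignment $\bh$, on a set $X$, fix an optimal solution $e^{\bh}\in\R_{\ge0}^{V\setminus X}$ of the linear program
\begin{equation}
\label{eq:lp}
\text{minimize }\ e(V\setminus X)\quad\text{subject to}\quad e\ge0,\quad
e(V_j\setminus X)\ge\log w_j(\bh)\ \text{ for all $j$ with }w_j(\bh)>0 .
\end{equation}
This is the program of~\cite{BKS14} for the shares of the residual query, written for a given load instead of a given number of servers. It is feasible by (W1). The \emph{cost} of $\bh$ is $c(\bh)=2^{e^\bh(V\setminus X)}\ge1$, and its \emph{shares} are $s^\bh_i=\lceil2^{e^\bh_i}\rceil$ for $i\notin X$. Below, $\Lambda\ge1$ is a constant that depends only on $q$; it is set in the proof of Lemma~\ref{lem:half}.

\begin{definition}
Let $\bh$ be an assignment on $X$. An assignment $\bg$ on $W\subseteq V_j\setminus X$ is \emph{overweight} for $(\bh,j)$ if
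\[
w_j(\bh\bg)>\Lambda\, s^\bh[V_j\setminus(X\cup W)].
\]
We say that $\bh$ \emph{accepts} a tuple $\bt\in[n]^{V_j}$ for the atom $S_j$ if $\bt$ extends $\bh_{V_j}$ and no restriction of $\bt$ is overweight for $(\bh,j)$. We say that $\bh$ \emph{serves} $\ba\in[n]^V$ if it accepts $\ba_{V_j}$ for $S_j$, for every $j$.
\end{definition}

If $\bh$ serves $\ba$ then $\bh=\ba_X$. Hence each $\ba$ is served by at most $2^k$ assignments.

\begin{theorem}
\label{th:cover}
There is a set $\mA$ of assignments, computable from $w_1,\dots,w_\ell$, such that every $\ba\in[n]^V$ is served by a member of $\mA$, and $\sum_{\bh\in\mA}c(\bh)=O(P(L))$.
\end{theorem}

The proof occupies the next two subsections.

\subsection{A Fixed Point on Polymatroids}

We first solve an idealized problem. Let $H:2^V\to\R$ be a \emph{polymatroid}, that is, a monotone submodular function with $H(\emptyset)=0$. Let $d_j:2^{V_j}\to\R$, for $j\in[\ell]$, satisfy
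\begin{equation}
\label{eq:d}
d_j(V_j)<0,\qquad\quad d_j(U')+H(U')\le d_j(U)+H(U)\quad\text{for }U\subseteq U'\subseteq V_j .
\end{equation}
We write $d_j(X)$ for $d_j(X\cap V_j)$. Informally, there are $2^{H(X)}$ assignments on $X$, and each has frequency $2^{d_j(X)}L$ in $S_j$. A \emph{plan} is a pair $(X,e)$, with $X\subseteq V$ and $e\in\R_{\ge0}^{V\setminus X}$, such that
\begin{itemize}
\item[(P1)] $e(V_j\setminus X)\ge d_j(X)$ for all $j$, and
\item[(P2)] $e(Y)\le H(X\cup Y)-H(X)$ for all $Y\subseteq V\setminus X$.
\end{itemize}
Its \emph{value} is $H(X)+e(V\setminus X)$. Condition (P1) says that the shares are large enough, and (P2) says that there are enough values to fill them.

\begin{lemma}
\label{lem:mono}
If $(X,e)$ satisfies (P2) and $X\subseteq Y\subseteq V$, then for every $j$,
\[
d_j(Y)-e(V_j\setminus Y)\le d_j(X)-e(V_j\setminus X).
\]
\end{lemma}

\begin{proof}
Let $U=X\cap V_j$ and $W=(Y\setminus X)\cap V_j$. By (P2), submodularity and~\eqref{eq:d},
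\[
e(W)\le H(X\cup W)-H(X)\le H(U\cup W)-H(U)\le d_j(X)-d_j(Y).\qedhere
\]
\end{proof}

Let $\mathcal P=\{e\in\R^V_{\ge0}:e(Y)\le H(Y)\text{ for all }Y\subseteq V\}$. A set $Y$ is \emph{tight} for $e\in\mathcal P$ if $e(Y)=H(Y)$. By submodularity, tight sets are closed under union and intersection. If $X$ is tight, then $X$ and the restriction of $e$ to $V\setminus X$ satisfy (P2). The next lemma is a standard property of projections (see~\cite{Fuj05}); we include its short proof.

\begin{lemma}
\label{lem:proj}
Let $z\in\R^V_{\ge0}$, let $e$ be the point of $\mathcal P$ nearest to $z$ in Euclidean distance, and let $t=z-e$. Then $t\ge0$, and $X_\alpha=\{i:t_i>\alpha\}$ is tight for every $\alpha\ge0$.
\end{lemma}

\begin{proof}
If $t_i<0$, then $e_i>0$, and lowering $e_i$ gives a nearer point. So $t\ge0$. If $t_i>0$, then $i$ lies in a tight set, since otherwise we could raise $e_i$. Let $Y_i$ be the smallest such set, and suppose that some $i'\in Y_i$ has $t_{i'}<t_i$. If $e_{i'}=0$, then $Y_i\setminus\{i'\}$ is tight by monotonicity, contrary to the choice of $Y_i$. If $e_{i'}>0$, move a small amount from $e_{i'}$ to $e_i$. The new point is in $\mathcal P$, because every tight set that contains $i$ contains $i'$, and it is nearer to $z$. This is again a contradiction. Hence $X_\alpha=\bigcup_{i\in X_\alpha}Y_i$, which is tight.
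\end{proof}

The following lemma is where saturation enters.

\begin{lemma}
\label{lem:fixed}
There are a plan and an admissible pair $(X',\bu)$ such that the value of the plan is at most $H(X')+\sum_ju_jd_j(X')$, and $d_j(X')\ge0$ whenever $u_j>0$.
\end{lemma}

\begin{proof}
For $z\ge0$ let $e$, $t$ and $X_\alpha$ be as in Lemma~\ref{lem:proj}, and put
\[
\beta_j(X)=d_j(X)-e(V_j\setminus X),\qquad\bar\beta_j(z)=\int_0^1\beta_j(X_\alpha)\,d\alpha .
\]
The function $\bar\beta_j$ is continuous. Indeed, $e$ and $t$ are continuous in $z$, and for each $X$ the length of $\{\alpha\in[0,1]:X_\alpha=X\}$ is continuous in $t$. For $\alpha\in[0,1]$ the sets $X_1\subseteq X_\alpha\subseteq X_0$ are tight, so Lemma~\ref{lem:mono} gives
\begin{equation}
\label{eq:sandwich}
\beta_j(X_0)\le\bar\beta_j(z)\le\beta_j(X_1).
\end{equation}
Map the box $[0,H(V)+2]^V\times[0,2]^\ell$ of pairs $(z,\bu)$ to itself by
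\[
z_i\mapsto z_i+\lambda_i(\bu)-1,\qquad u_j\mapsto u_j+\bar\beta_j(z),
\]
truncating each coordinate to its interval. By Brouwer's theorem this map has a fixed point $(z,\bu)$. It has three properties.
\begin{enumerate}
\item[(a)] If $\lambda_i(\bu)>1$ then $i\in X_1$. Indeed, $z_i=H(V)+2$, so $t_i\ge2$.
\item[(b)] If $\lambda_i(\bu)<1$ then $e_i=t_i=0$, because $z_i=0$.
\item[(c)] $\bar\beta_j(z)\le0$, with equality if $u_j>0$. Indeed, $\bar\beta_j(z)<0$ forces $u_j=0$. If $\bar\beta_j(z)>0$ then $u_j=2$, so $V_j\subseteq X_1$ by (a), and $\bar\beta_j(z)=d_j(V_j)<0$, a contradiction.
\end{enumerate}
By (c) and~\eqref{eq:sandwich}, $\beta_j(X_0)\le0$ for all $j$. Since $X_0$ is tight, $X_0$ and the restriction of $e$ to $V\setminus X_0$ form a plan of value $e(V)$.

Take $X'=X_1$. If $u_j>0$, then (c) and~\eqref{eq:sandwich} give $d_j(X')\ge e(V_j\setminus X')\ge0$. In particular $V_j\not\subseteq X'$, so $u_j\le1$ by (a). Together with (a) and (b), this shows that $(X',\bu)$ is admissible. They also show that $e_i=\lambda_i(\bu)e_i$ for $i\notin X'$. Since $X'$ is tight,
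\[
e(V)=H(X')+\sum_{i\notin X'}\lambda_i(\bu)e_i=H(X')+\sum_ju_j\,e(V_j\setminus X')\le H(X')+\sum_ju_jd_j(X').\qedhere
\]
\end{proof}

The shares in this plan depend on $H$, whereas we fixed ours in advance. The next lemma shows that the choice does not matter.

\begin{lemma}
\label{lem:prescribed}
Let $\Delta\ge0$. Suppose that for each $X$ we are given $e^X\in\R_{\ge0}^{V\setminus X}$ that satisfies (P1), and whose sum is within $\Delta$ of the least possible among such vectors. If there is a plan of value $v$, then for some $X$ the pair $(X,e^X)$ is a plan of value at most $v+(k+1)\Delta$.
\end{lemma}

\begin{proof}
Let $(X,e)$ be a plan of value $v$. Every point $e'$ of the segment from $e$ to $e^X$ satisfies (P1), and $H(X)+e'(V\setminus X)\le v+\Delta$. If $e^X$ satisfies (P2) we are done. Otherwise let $e'$ be the last point of the segment that does. Then $e'(Y)=H(X\cup Y)-H(X)$ for some nonempty $Y\subseteq V\setminus X$.

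Consider $X\cup Y$ together with the restriction of $e'$. This pair satisfies (P1) by Lemma~\ref{lem:mono}. It satisfies (P2), because for $W$ disjoint from $X\cup Y$ we have
\[
e'(W)=e'(Y\cup W)-e'(Y)\le H(X\cup Y\cup W)-H(X\cup Y).
\]
Its value is $H(X)+e'(V\setminus X)\le v+\Delta$. We repeat the argument with this plan. The set can grow at most $k$ times.
\end{proof}

\subsection{Proof of the Covering Theorem}

In this subsection assignments may use values outside $[n]$, which occur in no relation. All definitions apply unchanged. The sums that define $P(L)$ do not change either, since every variable of $X$ lies in an atom of positive weight. For a distribution $\nu$ on assignments on $V$, let $\nu(\bh)$ be the probability that a sample extends $\bh$.

Polymatroids are a standard tool in sequential query evaluation, where measures have also been used in place of frequency bins; see~\cite{ANS26}. The correction of an almost submodular function by a concave function of $|X|$, which we use below, appears in the work of Marx~\cite{M13}.

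\begin{lemma}
\label{lem:half}
There are constants $\Lambda$ and $C_1$, depending only on $q$, such that the following holds for every finitely supported $\nu$. With probability at least $1/2$, a sample $\ba$ from $\nu$ is served by some $\bh$ with $c(\bh)\le C_1P(L)\,\nu(\bh)$.
\end{lemma}

\begin{proof}
For an assignment $\bg$ on a subset of $V_j$, let $\tilde w_j(\bg)=w_j(\bg)+\nu(\bg)$. This function also satisfies (W2). Consider the random variables
\begin{equation}
\label{eq:ratios}
\frac{\nu(\ba_X)\,\nu(\ba_Y)}{\nu(\ba_{X\cup Y})\,\nu(\ba_{X\cap Y})},\qquad
\frac{\tilde w_j(\ba_{U'})\,\nu(\ba_U)}{\tilde w_j(\ba_U)\,\nu(\ba_{U'})},\qquad
\frac{\prod_jw_j(\ba_X)^{u_j}}{P(L)\,\nu(\ba_X)},
\end{equation}
for all $X,Y\subseteq V$, all $j$ and $U\subseteq U'\subseteq V_j$, and all vertices $\bu$ of $Q_X$. Each has expectation at most $1$, as we now check; sums range over assignments of positive probability. The first has expectation $\sum_\bh\nu(\bh_X)\nu(\bh_Y)/\nu(\bh_{X\cap Y})$, over $\bh$ on $X\cup Y$, and the terms with $\bh_{X\cap Y}=\bg$ add up to at most $\nu(\bg)$. The second, conditioned on $\ba_U=\bg$, has expectation $\sum_{\bg'}\tilde w_j(\bg')/\tilde w_j(\bg)\le1$, over the extensions $\bg'$ of $\bg$ to $U'$. For the third, use the definition of $P(L)$.

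The number $N_0$ of these variables depends only on $q$. Put
\[
\gamma=\log(2N_0),\qquad\gamma'=(k^2+1)\gamma,\qquad\Gamma=(k+1)\gamma',\qquad\Lambda=2^\Gamma .
\]
By Markov's inequality, with probability at least $1/2$ all the variables are at most $2^\gamma$. Fix such an $\ba$ in the support of $\nu$. By (W3), the bound on the third ratio then holds for all admissible pairs.

\medskip\noindent\emph{The polymatroid.}
Let $H_0(X)=-\log\nu(\ba_X)$, and define
\[
H(X)=H_0(X)+\gamma|X|(2k-|X|),\qquad d_j(U)=\log\tilde w_j(\ba_U)-\gamma'(|U|+1)\quad(U\subseteq V_j).
\]
Both summands of $H$ are monotone and vanish on $\emptyset$. By the first ratio in~\eqref{eq:ratios}, $H_0$ violates a submodular inequality by at most $\gamma$. For incomparable $X,Y$, the second summand satisfies that inequality with slack $2\gamma|X\setminus Y||Y\setminus X|\ge2\gamma$. So $H$ is a polymatroid, and $H_0\le H\le H_0+\gamma k^2$.

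By (W1), and since $\nu\le1$ and $\gamma'\ge1$, we have for every $X\subseteq V$:
\begin{equation}
\label{eq:dw}
\begin{aligned}
&d_j(X)<0&&\text{if }w_j(\ba_X)=0,\\
&\log w_j(\ba_X)-\Gamma\le d_j(X)\le\log w_j(\ba_X)&&\text{if }w_j(\ba_X)>0.
\end{aligned}
\end{equation}
In particular $d_j(V_j)<0$. For $U\subsetneq U'\subseteq V_j$, the second ratio in~\eqref{eq:ratios} gives
\[
d_j(U')+H(U')-d_j(U)-H(U)\le\gamma+\gamma k^2-\gamma'=0 .
\]
Thus~\eqref{eq:d} holds.

\medskip\noindent\emph{The plan.}
Let $e^X=e^{\ba_X}$. By~\eqref{eq:dw} it satisfies (P1). Conversely, if $e\ge0$ satisfies (P1), then adding $\Gamma$ to each coordinate gives a feasible solution of~\eqref{eq:lp} for $\ba_X$; here we use that $w_j(\ba_X)>0$ implies $V_j\not\subseteq X$. So Lemma~\ref{lem:prescribed} applies with $\Delta=k\Gamma$. Combined with Lemma~\ref{lem:fixed}, it yields a plan $(X,e^X)$ and an admissible pair $(X',\bu)$ with
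\[
H(X)+e^X(V\setminus X)\le H(X')+\sum_ju_jd_j(X')+(k+1)k\Gamma .
\]
Moreover $u_j>0$ implies $d_j(X')\ge0$, and hence $w_j(\ba_{X'})>0$. By~\eqref{eq:dw} and the third ratio in~\eqref{eq:ratios},
\[
H(X')+\sum_ju_jd_j(X')\le\gamma k^2+\log\frac{\prod_jw_j(\ba_{X'})^{u_j}}{\nu(\ba_{X'})}\le\log P(L)+\gamma' .
\]
Let $\bh=\ba_X$. Since $\log(c(\bh)/\nu(\bh))\le H(X)+e^X(V\setminus X)$, we obtain $c(\bh)\le C_1P(L)\nu(\bh)$ with $\log C_1=\gamma'+(k+1)k\Gamma$.

Finally, (P1) and Lemma~\ref{lem:mono} give $d_j(Y)\le e^X(V_j\setminus Y)$ for all $j$ and all $Y\supseteq X$. By~\eqref{eq:dw}, $w_j(\ba_Y)\le\Lambda s^\bh[V_j\setminus Y]$. So $\bh$ serves $\ba$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cover}]
Let $D_i$ be the set of values that occur more than $L$ times as the value of $x_i$ in some relation. These sets are determined by the $w_j$. A \emph{candidate} is an assignment whose value at each of its variables $i$ lies in $D_i$. The \emph{type} of an assignment $\ba$ on $V$ is obtained by replacing each value $a_i\notin D_i$ by the symbol $*$.

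The function $w_j$ vanishes on every assignment that gives some $i\in V_j$ a value outside $D_i$. This has two consequences. First, whether a candidate serves $\ba$ depends only on the type of $\ba$, so we may speak of serving a type. Second, every type is served by some candidate, namely its restriction to the coordinates other than $*$. Here we also use that the empty assignment is never overweight, by~\eqref{eq:lp}.

We apply the primal--dual algorithm of Bar-Yehuda and Even~\cite{BE81}. Keep a weight $y_\tau\ge0$ for each type $\tau$, initially zero. Let $y(\bh)$ be the total weight of the types served by the candidate $\bh$; we maintain $y(\bh)\le c(\bh)$. Start with $\mA=\emptyset$. While some type $\tau$ is not served by a member of $\mA$, raise $y_\tau$, possibly by zero, until $y(\bh)=c(\bh)$ for some candidate $\bh$ that serves $\tau$, and add $\bh$ to $\mA$. At the end all types are served. Writing $|y|=\sum_\tau y_\tau>0$, we have
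\[
\sum_{\bh\in\mA}c(\bh)=\sum_{\bh\in\mA}y(\bh)\le2^k|y| .
\]

To bound $|y|$, define $\nu$ as follows. Draw a type $\tau$ with probability $y_\tau/|y|$, and replace each $*$ by an independent uniform element of a finite set of more than $C_1P(L)$ values outside $[n]$. Let
\[
\mathcal G=\{\bh:\ c(\bh)\le C_1P(L)\,\nu(\bh)\}.
\]
Since $c(\bh)\ge1$, a member of $\mathcal G$ has $\nu(\bh)\ge1/(C_1P(L))$. It therefore contains none of the new values, and is a candidate. By Lemma~\ref{lem:half}, the members of $\mathcal G$ serve types of total weight at least $|y|/2$. Hence
\[
\frac{|y|}2\le\sum_{\bh\in\mathcal G}y(\bh)\le\sum_{\bh\in\mathcal G}c(\bh)\le C_1P(L)\sum_{\bh}\nu(\bh)=2^kC_1P(L).\qedhere
\]
\end{proof}

\section{The Algorithm}
\label{sec:algo}

Running HC for each $\bh\in\mA$, on the tuples that $\bh$ accepts, uses $O(P(L))$ grid cells of expected load $O(L)$. The largest of these loads can still exceed $L$ by a polylogarithmic factor. As in two-level hashing~\cite{FKS84}, we subdivide each cell according to its load. With only one round we cannot measure that load, so we estimate it from the statistics.

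\subsection{Predicting the Load of a Cell}

Let $R\subseteq[n]^A$ be a relation with $|A|\le r$, and let $\phi_i:[n]\to[s_i]$, for $i\in A$, be independent, uniformly random functions. Fix a bucket in $\prod_{i\in A}[s_i]$. For an assignment $\bg$ on $W\subseteq A$, let $\xi(\bg)$ be $1$ if $\phi_i(g_i)$ equals the $i$th coordinate of the bucket for all $i\in W$, and $0$ otherwise. Given a function $b\ge0$ on such assignments, the load of the bucket and its \emph{estimate} are
\[
Z=\sum_{\bt\in R}\xi(\bt),\qquad\qquad
\hat Z=\sum_{W\subseteq A}\frac1{s[A\setminus W]}\sum_{\bg\in[n]^W}b(\bg)\,\xi(\bg).
\]

\begin{lemma}
\label{lem:hashing}
Suppose that $b$ is nonzero on at most $N$ assignments, and that for some $\theta,M>0$:
\begin{itemize}
\item[(H1)] every $\bg$ is extended by at most $2\max(b(\bg),\theta)$ tuples of $R$;
\item[(H2)] for all $W'\subseteq W\subseteq A$ and $\bg'\in[n]^{W'}$, the sum of $b(\bg)$ over the extensions $\bg$ of $\bg'$ to $W$ is at most $M\,s[A\setminus W']$.
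\end{itemize}
Then $\E[\hat Z^t]\le(t!)^r(2^rM)^t$ for every integer $t\ge1$, and for every $\eta>0$,
\[
\Pr\big[Z>2^{r+1}\hat Z+2(2+\eta)^r\theta\big]\le rN\exp(-\eta).
\]
\end{lemma}

The proof is in Appendix~\ref{app:hashing}.

\subsection{Routing the Tuples}

We are given the $\theta$-statistics of $I$, whose frequencies are $m_j$. The input is a conforming database $S'_1,\dots,S'_\ell$. Steps 1--3 use only the statistics and the shared random string, so every server performs them without communication.

\begin{enumerate}
\item Let $L$ be the least power of two such that $L\ge\theta\log^rp$ and $P(L)\le p$. For $L\ge\theta$ the functions $w_j$, and hence $P(L)$, are determined by the statistics. Raise $\theta$ to $L/\log^rp$ and discard the entries that no longer exceed it; the input still conforms. Compute the set $\mA$ of Theorem~\ref{th:cover}.

\item For each $\bh\in\mA$, on a set $X$, form a grid of \emph{cells} $\prod_{i\notin X}[s^\bh_i]$, with a random hash function for each dimension. For each $j$, let $A=V_j\setminus X$, and for $\bg$ on a subset of $A$ define
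\[
b(\bg)=\begin{cases}m_j(\bh\bg)&\text{if $m_j(\bh\bg)>\theta$ and no restriction of $\bg$ is overweight for $(\bh,j)$,}\\0&\text{otherwise.}\end{cases}
\]
The coordinates of a cell in $A$ form a bucket. Let $\hat Z_j$ be the estimate of this bucket, and put $\sigma_j=1+\lfloor\hat Z_j/L\rfloor$. Give the cell an array $[\sigma_1]\times\dots\times[\sigma_\ell]$ of virtual servers.

\item If there are more than $2C_2p$ virtual servers in all, for the constant $C_2$ defined below, repeat Step~2 with fresh hash functions. Otherwise divide the virtual servers evenly among the $p$ real ones.

\item For each tuple $\bt\in S'_j$, each $\bh\in\mA$ that accepts it, and each cell of the grid of $\bh$ that agrees with the hash values of $\bt$, choose an independent uniform index in $[\sigma_j]$. Send $\bt$ to all virtual servers of the cell whose $j$th coordinate is this index. Each virtual server reports the join of the tuples that it receives.
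\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Every reported tuple is an answer. Conversely, an answer $\ba$ is served by some $\bh\in\mA$. All of its $\ell$ tuples are sent to the cell given by the hash values of $\ba$. They meet at the virtual server whose coordinates are their $\ell$ indices.

By Lemma~\ref{lem:equiv}, $L\le2\max(\Ll,\theta\log^rp)$ for the original value of $\theta$. It is therefore enough to prove that the load is $O(L)$. From now on $\theta=L/\log^rp$. Note that $L\ge\log p$. Also $m\le pL$, as one sees by taking $X=\emptyset$ and a unit vector in $P(L)\le p$. The number of cells is at most $2^k\sum_{\bh\in\mA}c(\bh)=O(p)$.

Fix $\bh$ and $j$, and let $R$ consist of the tuples of $S'_j$ that $\bh$ accepts, restricted to $A$. We check the hypotheses of Lemma~\ref{lem:hashing}. If some restriction of $\bg$ is overweight, then no tuple of $R$ extends $\bg$. Otherwise (H1) for $\bg$ follows from conformity. If the sum in (H2) is nonzero, then $\bg'$ is not overweight, so the sum is at most $m_j(\bh\bg')\le\Lambda L\,s^\bh[A\setminus W']$. Thus the lemma applies with $M=\Lambda L$ and $N\le2^rm/\theta\le2^rp\log^rp$.

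By the moment bound, a cell has $\E[\prod_j\sigma_j]\le\sum_j\E[\sigma_j^\ell]=O(1)$ virtual servers in expectation. So the expected total is at most $C_2p$, for a constant $C_2$ that depends only on $q$. Each attempt passes the test in Step~3 with probability at least $1/2$. Conditioning on this test therefore at most doubles the probability of any event.

Now apply the tail bound with $\eta$ a large constant times $\log p$, and take a union bound over all cells and atoms. With high probability, for every $j$, every cell receives at most $2^{r+1}\hat Z_j+O(\theta\log^rp)=O(\sigma_jL)$ tuples of $S'_j$. Given this, the number of tuples that reach a virtual server is a sum of independent indicators with mean $O(L)$. By the Chernoff bound it is $O(L+\log p)=O(L)$ for all virtual servers, with high probability. Each real server simulates $O(1)$ of them.
\end{proof}

Since $m\le pL$, the sets $D_i$ in the proof of Theorem~\ref{th:cover} have at most $\ell p$ elements. So the set cover instance in Step~1 has size polynomial in $p$, however large the database is.

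\section{Lower Bounds}
\label{sec:lower}

\subsection{Approximate Statistics}

The proof of Theorem~\ref{th:lower} follows the method of~\cite{BKS13,BKS14}: entropy bounds the number of tuples that a server knows, and Friedgut's inequality bounds the number of answers that it can form from them. We add two things. Lemma~\ref{lem:equiv} lets us use only large frequencies, so that a hard instance fits within the error of the statistics. We also plant an answer, so that the argument applies to algorithms that may fail.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $L=\Ll/(4C_0)$. By assumption $\eps L$ is large, and so is $n\ge m\ge\Ll$. By Lemma~\ref{lem:equiv} there is an admissible pair $(X,\bu)$ with $\sum_\bh\prod_jw_j(\bh)^{u_j}\ge4p$. The set $J=\{j:u_j>0\}$ is nonempty, and by (W1) we have $V_j\not\subseteq X$ for $j\in J$. Put $N_j(\bh)=\lfloor\eps m_j(\bh)\rfloor$. Since $\eps L\ge1$, we have $N_j(\bh)\ge(\eps L/2)w_j(\bh)$, and therefore
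\begin{equation}
\label{eq:K}
K:=\sum_{\bh\in[n]^X}\prod_{j\in J}N_j(\bh)^{u_j}\ \ge\ 4p\,(\eps L/2)^{|\bu|}.
\end{equation}

\medskip\noindent\emph{The random database.}
Let $\Phi$ be the set of values that do not occur in $I$. Then $|\Phi|\ge n-r\ell m\ge n/2\ge m$. For $j\in J$, let $\mT_j$ be the family of relations $T\subseteq[n]^{V_j}$ such that each $\bg\in[n]^{X\cap V_j}$ is extended by exactly $N_j(\bg)$ tuples of $T$, and each column outside $X$ consists of distinct values from $\Phi$.

Choose $\ba\in[n]^V$ as follows: $\ba_X=\bh$ with probability $\prod_{j\in J}N_j(\bh)^{u_j}/K$, and the other coordinates are independent and uniform in $\Phi$. Given $\ba$, choose $T_j$ uniformly among the members of $\mT_j$ that contain $\ba_{V_j}$, independently for $j\in J$. For $j\notin J$ let $T_j=\{\ba_{V_j}\}$. The input is $(S_j\cup T_j)_j$, and $\ba$ is one of its answers.

Adding any member of $\mT_j$ to $S_j$ raises the frequency of $\bg$ by at most $\eps m_j(\bg)$ if $\bg$ assigns no variable of $V_j\setminus X$, and by at most $1$ otherwise. So all these databases satisfy~\eqref{eq:nbhd}. By averaging, we can fix the random string so that, with probability at least $1/2$ over our choices, the algorithm reports $\ba$ with load at most $B$.

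\medskip\noindent\emph{The knowledge of a server.}
Fix a server. For $j\in J$ and $T\in\mT_j$, consider the message that it receives from input server $j$ when the latter holds $S_j\cup T$. If this message has at most $B$ bits, let $\Kn_j(T)$ be the intersection of all members of $\mT_j$ that produce it. Otherwise let $\Kn_j(T)=\emptyset$.

If the server reports $\ba$ with load at most $B$, then $\ba_{V_j}\in\Kn_j(T_j)$ for all $j\in J$. Otherwise we could replace $T_j$ by a member of $\mT_j$ that omits $\ba_{V_j}$, without changing what the server receives. The tuple $\ba_{V_j}$ contains a value from $\Phi$, so it is not in $S_j$, and the server would report a false answer.

Let $T$ be uniform in $\mT_j$. A column of $T$ outside $X$ is a uniform subset of $\Phi$ of a fixed size, which is at most $m$. So a message with $t$ known tuples has probability at most $(2m/n)^t\le n^{-(1-\delta)t/2}$. If we merge all messages longer than $B$ bits into one symbol, the message has entropy at most $B+1$. Hence
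\[
\E|\Kn_j(T)|\le B':=\frac{2(B+1)}{(1-\delta)\log n}.
\]
For $\bg\in[n]^{X\cap V_j}$, let $\kappa_j(\bg)$ be the expected number of tuples in $\Kn_j(T)$ that extend $\bg$. Then $\sum_\bg\kappa_j(\bg)\le B'$.

\medskip\noindent\emph{The planted answer.}
Let $f_j(\bt)=\Pr[\bt\in\Kn_j(T)\mid\bt\in T]$, and condition on $\ba_X=\bh$. The family $\mT_j$ is invariant under permuting $\Phi$ in each column outside $X$. So $T_j$ is uniform in $\mT_j$, and given $T_j$, the tuple $\ba_{V_j}$ is uniform among its $N_j(\bh)$ tuples that extend $\bh_{V_j}$. Thus $f_j(\ba_{V_j})$ has mean $\kappa_j(\bh_{V_j})/N_j(\bh)$. The $T_j$ are independent given $\ba$, and $f_j\le f_j^{u_j}$. By~\eqref{eq:finner} on $V\setminus X$, the conditional probability that $\ba_{V_j}\in\Kn_j(T_j)$ for all $j\in J$ is
\[
\E\Big[\prod_{j\in J}f_j(\ba_{V_j})\ \Big|\ \ba_X=\bh\Big]\le\prod_{j\in J}\Big(\frac{\kappa_j(\bh_{V_j})}{N_j(\bh)}\Big)^{u_j}.
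\]
Now average over $\bh$ and apply~\eqref{eq:friedgut} on $X$. The server reports $\ba$ with load at most $B$ with probability at most
\[
\frac1K\sum_{\bh\in[n]^X}\prod_{j\in J}\kappa_j(\bh_{V_j})^{u_j}\le\frac{(B')^{|\bu|}}K .
\]
A union bound over the $p$ servers and~\eqref{eq:K} give $\frac12\le\frac14\big(2B'/(\eps L)\big)^{|\bu|}$. Therefore $B'\ge\eps L/2$, that is, $B+1\ge(1-\delta)\eps L\log n/4$.
\end{proof}

\subsection{The Threshold for Heavy Hitters}

For tuple-wise algorithms, the term $\theta\log^rp$ in Theorem~\ref{th:upper} cannot be replaced by $O(\theta)$. Let $q=S_1(x,z),S_2(y,z)$, let $\theta\ge1$ be an integer, and let $m=p\theta$ and $n\ge m^3$. Let $\mathcal D$ be the class of databases with $|S_1|=|S_2|=m$ in which no value occurs more than $\theta$ times in a column. All of them have the same $\theta$-statistics. They have $P(\theta)=p$, and hence $\Ll=\Theta(\theta)$ by Lemma~\ref{lem:equiv}.

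\begin{proposition}
\label{prop:threshold}
Suppose that on every database in $\mathcal D$, with probability at least $1/2$, a tuple-wise algorithm reports all answers with load at most $\rho\theta$ tuples. Then $\rho=\Omega(\sqrt{\log p/\log\log p})$ as $p\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:balls}.

\section{Conclusions}
\label{sec:concl}

Under the assumptions of Corollary~\ref{cor:tight}, the saturating packings of residual queries determine the one-round load of every full conjunctive query without self-joins, up to a constant factor. The residual queries that the algorithm runs need not be the ones that give the lower bound; the fixed point of Lemma~\ref{lem:fixed} connects the two.

Three questions remain. We have not characterized the optimal load under exact statistics, which can be far below $\Ll$. We have not determined the best coefficient of $\theta$ in Theorem~\ref{th:upper}. Finally, our lower bound does not cover algorithms that may report false answers.

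\appendix

\section{Hashing}
\label{app:hashing}

We prove Lemma~\ref{lem:hashing}.

\paragraph{Moments of the Estimate}
Condition on $\xi(\bg_1)=\dots=\xi(\bg_{t-1})=1$, for arbitrary assignments $\bg_1,\dots,\bg_{t-1}$. This fixes the hashes of at most $t-1$ values of each attribute. For a given $W$, group the assignments $\bg\in[n]^W$ by the set $W'$ of attributes at which they use one of these values, and by their restriction to $W'$. There are at most $t^r$ groups. Within a group, $\xi(\bg)=1$ with conditional probability $1/s[W\setminus W']$. By (H2), the group contributes at most
\[
\frac{M\,s[A\setminus W']}{s[A\setminus W]\,s[W\setminus W']}=M
\]
to the conditional expectation of $\hat Z$. That expectation is therefore at most $2^rt^rM$. Expanding $t-1$ of the factors of $\hat Z^t$ gives $\E[\hat Z^t]\le2^rt^rM\,\E[\hat Z^{t-1}]$, and the first claim follows.

\paragraph{The Tail Bound}
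As in~\cite{BKS14}, we reveal the hash functions one at a time. Number the attributes $1,\dots,|A|$, and let $A_i=\{1,\dots,i\}$. For $\bg$ on a subset of $A\setminus A_i$, define
\[
Z_i(\bg)=\sum_{\bt\in R\text{ extending }\bg}\xi(\bt_{A_i}),\qquad
\hat Z_i(\bg)=\sum_{W\subseteq A_i}\frac1{s[A_i\setminus W]}\sum_{\bg'\in[n]^W}b(\bg\bg')\,\xi(\bg').
\]
For $i=|A|$ and the empty assignment, these are $Z$ and $\hat Z$. With $v$ ranging over the values of attribute $i$, we have $\sum_vZ_{i-1}(\bg v)=Z_{i-1}(\bg)$ and
\[
Z_i(\bg)=\sum_v\xi(v)Z_{i-1}(\bg v),\qquad
\hat Z_i(\bg)=\frac{\hat Z_{i-1}(\bg)}{s_i}+\sum_v\xi(v)\hat Z_{i-1}(\bg v).
\]
Let $\theta_i=2(2+\eta)^i\theta$. We show by induction on $i$ that, except with probability $iN\exp(-\eta)$,
\begin{equation}
\label{eq:invariant}
Z_i(\bg)\le2^{i+1}\hat Z_i(\bg)+\theta_i\qquad\text{for all }\bg .
\end{equation}
For $i=0$ this follows from (H1). Fix $\phi_1,\dots,\phi_{i-1}$ such that it holds for $i-1$. If $b(\bg)=0$, then $Z_i(\bg)\le2\theta\le\theta_i$ by (H1). So consider one of the at most $N$ other assignments $\bg$, and put $y_v=\min(Z_{i-1}(\bg v),\theta_{i-1})$. By the induction hypothesis,
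\[
Z_{i-1}(\bg v)\le2^i\hat Z_{i-1}(\bg v)+y_v .
\]
The sum $S=\sum_v\xi(v)y_v/\theta_{i-1}$ has independent terms in $[0,1]$, so $\E[\exp(S)]\le\exp(2\,\E S)$. Hence $S\le2\,\E S+\eta$, except with probability $\exp(-\eta)$. Since $\theta_{i-1}\E S\le Z_{i-1}(\bg)/s_i$, we then have
\begin{align*}
Z_i(\bg)&\le2^i\sum_v\xi(v)\hat Z_{i-1}(\bg v)+\frac{2Z_{i-1}(\bg)}{s_i}+\eta\theta_{i-1}\\
&\le2^i\sum_v\xi(v)\hat Z_{i-1}(\bg v)+\frac{2^{i+1}\hat Z_{i-1}(\bg)}{s_i}+(2+\eta)\theta_{i-1}
\ \le\ 2^{i+1}\hat Z_i(\bg)+\theta_i .
\end{align*}
A union bound over $\bg$ proves~\eqref{eq:invariant}. The case $i=|A|$ gives the second claim. \qed

\section{Balls Into Bins}
\label{app:balls}

We prove Proposition~\ref{prop:threshold}. Build a database from $p$ independent \emph{blocks}. A block has a uniformly random value of $z$, and $\theta$ tuples in each of $S_1$ and $S_2$ that combine it with uniformly random values of $x$ and $y$. Since $n\ge m^3$, all the chosen values are distinct with probability $1-o(1)$, and then the database is in $\mathcal D$. Call an outcome \emph{good} if the values are distinct and the algorithm reports all answers with load at most $\rho\theta$. For large $p$, we can fix the random string so that the outcome is good with probability at least $1/3$.

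\emph{Assign} a block to the first server that receives at least $\theta/(2\rho)$ of its $S_1$-tuples, if there is one. The algorithm is tuple-wise and its statistics are fixed, so the assignments of the blocks are independent and identically distributed.

In a good outcome, no server is assigned more than $2\rho^2$ blocks. Also, at most $p\rho\theta$ copies of $S_2$-tuples are sent, so at least $p/2$ blocks contain an $S_2$-tuple that goes to at most $2\rho$ servers. Each of the $\theta$ $S_1$-tuples of such a block must reach one of these servers, so the block is assigned. The expected number of assigned blocks is thus at least $p/6$, and each block is assigned with probability at least $1/6$.

Let $t=\lfloor\log p/(4\log\log p)\rfloor$. We claim that with probability $1-o(1)$ some server is assigned at least $t$ blocks. Then this happens in some good outcome, so $2\rho^2\ge t$, as required.

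If some server is chosen by a block with probability at least $p^{-1/2}$, the claim follows from the Chernoff bound. Otherwise at least $\sqrt p/12$ servers are each chosen with probability at least $1/(12p)$. For large $p$, each of them is assigned at least $t$ blocks with probability at least
\[
\binom pt(12p)^{-t}\Big(1-\frac1{12p}\Big)^{p-t}\ge\frac12(12t)^{-t}\ge\frac12p^{-1/4}.
\]
When balls are thrown independently, the numbers of balls in the bins are negatively associated~\cite{DR98}. In particular, the probability that all these servers get fewer than $t$ blocks is at most the product of the individual probabilities. This product is at most $\exp(-p^{1/4}/24)=o(1)$. \qed

\end{document}
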